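# HOW NARROW MUST THE PROXIMITY MASK BE? SHARP BANDWIDTH–CAPACITY THRESHOLDS FOR LEARNING WITHOUT VIEW LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Disc-InfoMax learns causal variables from unlabeled pairs by rewarding each output coordinate that agrees across a pair to within a bandwidth $\sigma$. Its guarantee fixes the encoder class and then sends $\sigma$ to zero. We ask how small $\sigma$ must be for encoders with Lipschitz constant $L$. For $n$ possibly dependent latent variables, the answer is $\sigma\ll L^{-(n-1)}$, or $\sigma\ll L^{-\lfloor n/2\rfloor}$ for bi-Lipschitz encoders. Below these thresholds, every near-minimizer disentangles the variables whenever the masks separate them. Above the thresholds there are separating masks for which no near-minimizer does, because volume-preserving diffeomorphisms beat the truth by a constant. We also determine the limiting optimal value between all critical growth rates of $L$. It is a staircase governed by a fractional Hall condition. When one view reveals nothing about the shared mask, we obtain the exact critical exponent of each mask distribution. It equals one if all variables are shared equally often.

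## 1 INTRODUCTION

Multi-view causal representation learning recovers latent variables from observations that share some of them (von Kügelgen et al., 2021; Yao et al., 2024). Disc-InfoMax (Anonymous, 2027) removes the need to know which variables a pair shares. Alongside an entropy term, it rewards the expected number of open gates,

$$\sum_{j=1}^n\mathbb E\,\varphi\big(|\hat Z_j-\hat Z'_j|/\sigma\big),\tag{1}$$

where $\hat Z,\hat Z'$ are the two representations and $\varphi$ decreases from one to zero. Its authors state a block-identifiability guarantee as $\sigma\to0$ over a fixed compact parameter set.

An unknown mixing function, however, calls for a large encoder class, and training stops at a positive bandwidth. The two choices interact. An output needs about $\log(1/\sigma)$ bits to look uniform at resolution $\sigma$, while an $L$-Lipschitz encoder can read about $\log(L/\sigma)$ bits of each variable. A block of $k$ variables therefore has $k\log L$ bits to spare. Once $\sigma L^k\gg1$, these bits fill an additional output, whose gate opens whenever the block is shared. A rarely shared variable can then be pushed below the bandwidth at no cost in entropy.

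We show that this reallocation of bits accounts for every asymptotic gain over the true encoder. Our contributions are:

- **Sharp Thresholds.** The worst-case critical bandwidth is $L^{-(n-1)}$ for Lipschitz encoders and $L^{-\lfloor n/2\rfloor}$ for bi-Lipschitz encoders, with no logarithmic gap (Thm. 1).
- **The Phase Diagram.** We compute the limiting optimum for arbitrary masks and dependent latents (Thm. 2).
- **Which Variables Survive.** When the shared mask is independent of one view, we find the critical exponent of each mask distribution and describe the near-minimizers in the integer phases (Thm. 3).

## 2 Problem Formulation: Paired Observations under a Lipschitz Budget

**Paired Latents.** We use the model of Anonymous (2027) on $Q=[0,1]^n$, with $n\ge2$. The causal vector $C$, two identically distributed fill vectors $N,N'$, and a pair of binary masks $(M,M')$ with equal marginals are mutually independent. The vectors $C,N,N'$ have smooth positive densities on $Q$, and their coordinates may be dependent. The masked latents are

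$$Z=M\odot C+(1-M)\odot N,\qquad Z'=M'\odot C+(1-M')\odot N'.$$

**Shared Mask.** Let $S=\{i:M_i=M_i'=1\}$, $q(A)=P(A\subseteq S)$ and $q_i=q(\{i\})$. The masks are *separating* if $P(i\in S,\ i'\notin S)>0$ for all $i\ne i'$. They are *invisible* if $S$ is independent of $Z$. This holds, for example, for independent causal variables filled by resampling.

**Encoders.** We identify an encoder $g$ with $h=g\circ f:Q\to Q$, where $f$ is the mixing function. Using the sup norm, we consider three classes:

- $\mathcal H_L$: all $L$-Lipschitz maps.
- $\mathcal D_L$: the diffeomorphisms of $Q$ in $\mathcal H_L$.
- $\mathcal B_L$: those in $\mathcal D_L$ whose inverse is also $L$-Lipschitz.

For bi-Lipschitz $f$, the constants of $h$ and of $g|_{f(Q)}$ differ by fixed factors, which do not affect the thresholds.

**Objective.** Let $\varphi$ be continuous and strictly decreasing on $[0,\infty)$, with $\varphi(0)=1$ and $\varphi(\infty)=0$. Put $\Delta=h(Z)-h(Z')$ and $\Phi_j=\varphi(|\Delta_j|/\sigma)$. For fixed $\lambda>0$, the joint Disc-InfoMax objective (Anonymous, 2027, Eq. 38) is

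$$\mathcal L_\sigma(h)=\mathbb E\|\Phi\odot\Delta\|_2^2+2\,\mathrm{Ent}(h)-\lambda R(h),\tag{2}$$

$$R(h)=\sum_j\mathbb E\Phi_j,\qquad \mathrm{Ent}(h)=\inf_t\big[-H(t(h(Z)))\big]\ge0.$$

Here $H$ is differential entropy, and $t$ ranges over diffeomorphisms of $Q$ with $K^{-1}\le|\det Dt|\le K$. We fix $K$ so that the density of $Z$ lies in $[K^{-1},K]$. The map formed by successive conditional distribution functions then shows that $\mathrm{Ent}(\mathrm{id})=0$.

**Learning Setup.** All limits are along a sequence of pairs $(\sigma,L)$ with $\sigma\to0$ and $L\ge1$, the model being fixed. We suppress the sequence index. A *near-minimizer* over a class is a sequence of its encoders whose loss exceeds the infimum by $o(1)$.

**Definition 1 (Recovery).** A sequence of encoders

- *disentangles* if $h_j(Z)-\psi_j(Z_{\pi(j)})\to0$ in probability for all $j$;
- *identifies* the variables if, in addition, $\chi_j(h_j(Z))-Z_{\pi(j)}\to0$ in probability;
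- *recovers the mask* if $\mathbb E|\Phi_j-\mathbf 1[\pi(j)\in S]|\to0$ for all $j$.

The permutation $\pi$ and the measurable functions $\psi_j,\chi_j$ may vary along the sequence.

## 3 Bandwidth against Capacity

### 3.1 The Worst Case: Two Sharp Thresholds

**Core Question.** *How fast may the encoder class grow while the bandwidth is annealed?*

For $1\le r<n$, let $\mathsf P_r$ be the following separating mask law. Both masks equal $S$, which is $[r]=\{1,\dots,r\}$ with probability $2/3$ and a uniformly random singleton otherwise.

**Theorem 1 (Sharp Thresholds).** Suppose the masks are separating.

(a) If $\sigma L^{n-1}\to0$, every near-minimizer over $\mathcal H_L$ or $\mathcal D_L$ recovers the mask and disentangles, with error $o_P(\sigma)$.

(b) If $\sigma L^{\lfloor n/2\rfloor}\to0$, the same holds over $\mathcal B_L$. These near-minimizers also identify the variables, with error at most $5L\sigma$ with probability tending to one.

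(c) Both exponents are optimal for every latent distribution. Suppose the mask law is $\mathsf P_r$ and $\sigma L^r\to\infty$. If $r=n-1$, no near-minimizer over $\mathcal H_L$ or $\mathcal D_L$ disentangles or recovers the mask. If $r=\lfloor n/2\rfloor$, no near-minimizer over $\mathcal B_L$ does.

*Proof Sketch.* At most points, each output has a smallest set of variables that must be shared for its gate to open. If more than $|B|$ outputs rely only on a set $B$, a Lipschitz encoder maps those points into volume $O(\sigma L^{|B|})$, which the entropy term forbids. For a bi-Lipschitz encoder, those points also have volume $O(\sigma L^{n-|B|})$. Hall's theorem then matches outputs to variables. For (c), we route digits from variables to outputs by a volume-preserving diffeomorphism. Full proofs of all results are in App. B.

### 3.2 Beyond the Threshold: The Allocation Staircase

**Definition 2 (Allocation and Load).** An *allocation* is a tuple $\mathbf A=(A_1,\dots,A_n)$ of nonempty subsets of $[n]$. Its *load* is

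$$\max_{\emptyset\ne B\subseteq[n]}\frac{\#\{j:A_j\subseteq B\}}{|B|}.$$

A *field* $\alpha$ assigns an allocation to each $z\in Q$ measurably. Define

$$W(\alpha)=\sum_jP\big(\alpha_j(Z)=\alpha_j(Z')\subseteq S\big),$$

and let $V(\kappa)$ be the supremum of $W$ over fields whose load is everywhere at most $\kappa$.

The set $A_j$ lists the variables on which output $j$ relies. Loads lie in $\mathbb K=\{a/b:a,b\in[n],\ a\ge b\}$, and $V(1)=\mathbb E|S|$. For $\kappa\in\mathbb K$ with successor $\kappa^+$, we say that $(\sigma,L)$ is in *phase $\kappa$* if

$$\sigma^{1-\kappa}\ll L\ll\sigma^{1-\kappa^+}.$$

The left condition is omitted for $\kappa=1$ and the right condition for $\kappa=n$.

**Theorem 2 (Phase Diagram).** For any mask law, in phase $\kappa$,

$$\inf_{\mathcal H_L}\mathcal L_\sigma\longrightarrow-\lambda V(\kappa).$$

Whenever $V(\kappa)>\mathbb E|S|$ and $L\gg\sigma^{1-\kappa}$, no near-minimizer over $\mathcal H_L$ disentangles. For invisible masks, the limit over $\mathcal D_L$ is the same as over $\mathcal H_L$, and

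$$V(\kappa)=\max\Big\{\sum_jq(A_j):\mathrm{load}(\mathbf A)\le\kappa\Big\}.\tag{3}$$

Call an allocation a *rival* if $\sum_jq(A_j)\ge\mathbb E|S|$ and it is not a rearrangement of $(\{1\},\dots,\{n\})$.

**Theorem 3 (Critical Exponent and Surviving Variables).** Suppose the masks are separating and invisible, and the class is $\mathcal H_L$ or $\mathcal D_L$. Write the least load of a rival as $1+1/k$.

(a) If $\sigma L^k\to0$, every near-minimizer disentangles and recovers the mask. If $\sigma L^k\to\infty$, some near-minimizer does not disentangle.

(b) We have $1\le k\le n-1$. If $q(A)\ge q_i$ for some $i\notin A$, then $k\ge|A|$. If all $q_i$ are equal, then $k=1$.

(c) Suppose $q_1>\dots>q_n$, and $(\sigma,L)$ is in an integer phase $\kappa$. After reordering its outputs, every near-minimizer satisfies

$$h_j(Z)=\psi_j\big(Z_{\lceil j/\kappa\rceil}\big)+o_P(\sigma).$$

In (c), only the $\lceil n/\kappa\rceil$ most frequently shared variables are visible at the resolution of the gate, even when the encoder is invertible. Part (b) gives a remedy: equalizing the sharing frequencies lowers the exponent to one.

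## 4 Examples

### 4.1 A Staircase with Three Variables

Take invisible masks with $S=\{1,2\},\{1\},\{2\},\{3\}$ having probabilities $0.5,0.3,0.1,0.1$. For $L=\sigma^{-a}$, Eq. (3) gives:

| Growth exponent | Optimal allocation | Expected open gates |
|---|---|---|
| $0\le a<1/2$ | $\{1\},\{2\},\{3\}$ | 1.5 |
| $1/2<a<1$ | $\{1\},\{2\},\{1,2\}$ | 1.9 |
| $1<a<2$ | $\{1\},\{1\},\{2\}$ | 2.2 |
| $a>2$ | $\{1\},\{1\},\{1\}$ | 2.4 |

### 4.2 Recognizable Fill Values

Let both masks equal a uniformly random set of size $n-1$. If they are invisible, then $k=1$.

Suppose instead that $P(C_i\le\frac12)$ and $P(N_i>\frac12)$ are below $1/(n(n+1))$ for all $i$. Let every $\alpha_j(z)$ be $\{i:z_i>\frac12\}$ when that set has size $n-1$, and $[n]$ otherwise. The load is at most $n/(n-1)$, and a union bound over $n+1$ events gives $W(\alpha)>n-1=\mathbb E|S|$. By Thms. 1 and 2, the same masks now have critical exponent $n-1$ over $\mathcal H_L$.

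### 4.3 A Fixed Lipschitz Constant

The effect also occurs with constants that do not depend on $n$.

**Proposition 1 (Explicit Competitor).** Let $C,N$ be uniform, $\varphi(x)=e^{-x^2/2}$ and $L\ge3$. There is a piecewise linear $h\in\mathcal H_L$, in which $z_n$ moves the output by at most $2^{1-n}$, such that for all $\sigma>0$,

$$\mathcal L_\sigma(h)-\mathcal L_\sigma(\mathrm{id})\le\frac9{L-1}+\sigma^2-\lambda\Big(q([n-1])\,\varphi(2^{1-n}/\sigma)-q_n-\sqrt{2\pi}\,\sigma\Big).$$

For $n=32$, $L=50$, $\lambda=1$ and mask law $\mathsf P_{31}$, this encoder beats the truth by at least $0.2$ at every bandwidth from $10^{-8}$ to $10^{-1}$.

## 5 Related Work

### 5.1 Self-Supervised Learning

Robinson et al. (2021) show that measurable InfoNCE optima can suppress features, and they find experimentally that temperature affects which features survive. Xu (2026) gives Gaussian-regularized objectives whose optima retain nuisance variation. Klindt et al. (2026) prove linear identification over all measurable encoders for quadratic alignment and Gaussian pairs with a common correlation. Nelson et al. (2026) bound identification error through a decoder's bi-Lipschitz constant. None of these results relates the resolution of an alignment loss to encoder capacity.

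### 5.2 Causal Representation Learning

The model, objective and mask-recovery criterion come from Anonymous (2027), the closest work. Inferring shared coordinates from their proximity appears earlier in Locatello et al. (2020). The guarantees there, and in von Kügelgen et al. (2021), Lachapelle et al. (2022) and Yao et al. (2024), use exact distribution matching, invariance or sparsity. Thm. 1 covers soft agreement, inexact minimizers and growing classes that need not be invertible, and it has a matching converse.

### 5.3 Measure-Preserving Maps

Brenier and Gangbo (2003) approximate measure-preserving maps by diffeomorphisms, which already suggests failure when $L$ is unrestricted. Our contribution is the exact cost in $L$. Our constructions borrow rotations inside thin boxes from Anosov and Katok (1970), radius-dependent rotations from Hyvärinen and Pajunen (1999), and open-shop scheduling from Gonzalez and Sahni (1976). The collision estimate in Lem. 4 follows the idea of the leftover hash lemma (Impagliazzo et al., 1989).

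## 6 Conclusion

A proximity mask is narrow enough only relative to the encoder class. In the worst case its bandwidth must be small compared with $L^{-(n-1)}$, and invertibility alone does not help. Bounding the inverse roughly halves the exponent. Equal sharing frequencies together with invisible masks reduce it to one.

**Limitations.** The results concern population near-minimizers of Eq. (2) on a compact latent space with matched dimension. They do not describe training dynamics or the SIGReg implementation of BayesDisc. We do not determine the limit at the critical rates $L\asymp\sigma^{1-\kappa}$. The full staircase remains open for $\mathcal B_L$, and for $\mathcal D_L$ with visible masks. Thm. 1(a) does not claim that $\psi_j$ is invertible: over $\mathcal H_L$, folding a uniform variable leaves the loss unchanged.

## REFERENCES

Anonymous. Disc-InfoMax: Self-supervised learning of invariant causal representations. Under review, ICLR 2027.

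D. Anosov and A. Katok. New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Trans. Moscow Math. Soc.*, 23, 1970.

Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE*, 16, 2003.

D. Gale. A theorem on flows in networks. *Pacific J. Math.*, 7, 1957.

T. Gonzalez and S. Sahni. Open shop scheduling to minimize finish time. *J. ACM*, 23, 1976.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12, 1999.

R. Impagliazzo, L. Levin, and M. Luby. Pseudo-random generation from one-way functions. *STOC*, 1989.

D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

S. Lachapelle et al. Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA. *CLeaR*, 2022.

F. Locatello et al. Weakly-supervised disentanglement without compromises. *ICML*, 2020.

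E. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 1934.

L. Mirsky. On a convex set of matrices. *Arch. Math.*, 10, 1959.

W. Nelson, M. Fumero, T. Karaletsos, and F. Locatello. Statistical and structural identifiability in representation learning. arXiv:2603.11970, 2026.

J. Robinson et al. Can contrastive learning avoid shortcut solutions? *NeurIPS*, 2021.

J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.

A. Xu. Good views are not enough: Global counterexamples for Gaussian-regularized JEPAs. arXiv:2611.12137, 2026.

D. Yao et al. Multi-view causal representation learning with partial observability. *ICLR*, 2024.

## A NOTATION AND TERMINOLOGY

We write $a\ll b$ for $a/b\to0$, and "w.h.p." for "with probability tending to one". A set $s$ is *possible* if $P(S=s)>0$.

The vector $U$ is uniform on $Q$. We let $\Lambda_s$ be the law of $(U,U')$, where $U'$ keeps the coordinates in $s$ and resamples the others uniformly. The map $\mathrm{tent}(x)=2\,\mathrm{dist}(x,\mathbb Z)$ is 2-Lipschitz and preserves the uniform law on $[0,1]$.

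We use three classical facts.

- **(F1)** An allocation of load at most $\kappa$ admits weights $w_{ji}\ge0$, supported on $i\in A_j$, with $\sum_iw_{ji}=1$ and $\sum_jw_{ji}\le\kappa$. For integer $\kappa$ the weights can be taken in $\{0,1\}$ (Hall's theorem in its flow form; Gale, 1957).
- **(F2)** A nonnegative square matrix whose row and column sums are at most one is a convex combination of partial permutation matrices (Mirsky, 1959).
- **(F3)** A $[0,1]$-valued Lipschitz function on a subset of $Q$ extends to $Q$ with the same range bound and Lipschitz constant (McShane, 1934).

## B PROOFS

### B.1 Preliminaries

For possible $s$, conditioning on both masks makes the free coordinates of $(Z,Z')$ a subvector of $(C,N,N')$. Hence the law of $(Z,Z')$ given $S=s$ has a density with respect to $\Lambda_s$ that is bounded above and below by positive constants. We use this throughout to transfer small probabilities between the two laws, and between $Z$ and $U$.

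**Lemma 1 (Basic Estimates).**

(i) The first term of Eq. (2) tends to zero uniformly in $h$. If the class contains a sequence with $\mathrm{Ent}\to0$ and $\liminf R\ge v$, every near-minimizer has $\liminf R\ge v$. Every near-minimizer has bounded $\mathrm{Ent}$ and $\liminf R\ge\mathbb E|S|$.

(ii) If $\mathrm{Ent}(h)$ is bounded and $\mathrm{vol}(E)\to0$, then $P(h(Z)\in E)\to0$.

(iii) If $\mathrm{Ent}(h)$ is bounded and $h$ disentangles with permutation $\pi$, then $\mathbb E[\Phi_j\mathbf 1[\pi(j)\notin S]]\to0$. In particular, $\limsup R(h)\le\mathbb E|S|$.

(iv) Let the masks be separating. Suppose real functions $F$ satisfy $F(U)-F(U')\to0$ in $\Lambda_s$-probability for every possible $s\ni i$. Then $F(U)-\psi(U_i)\to0$ in probability, where $\psi$ is obtained from $F$ by fixing the other coordinates.

*Proof.* (i) We have $\sup_{0\le x\le1}x^2\varphi(x/\sigma)^2\to0$ and $\mathcal L_\sigma\ge2\,\mathrm{Ent}-\lambda R$. Compare with the given sequence, and then with the identity, which has $R\ge\mathbb E|S|$. Since $R\le n$, $\mathrm{Ent}$ is bounded.

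(ii) The quantity $-H(h(Z))$ is the relative entropy to the uniform law, and it is at most $\mathrm{Ent}(h)+\log K$. Data processing gives

$$P(h(Z)\in E)\log(1/\mathrm{vol}\,E)\le\mathrm{Ent}(h)+\log(2K).$$

(iii) Splitting into finitely many subsequences, assume $\pi$ is constant, and let $i=\pi(j)$. Choose $\sigma\ll\eta\ll1$ with $|h_j(U)-\psi_j(U_i)|\le\eta$ w.h.p. By (ii), $\sup_xP(|h_j(U)-x|\le4\eta)\to0$, so $\sup_xP(|\psi_j(U_i)-x|\le3\eta)\to0$. If $i\notin s$, then $U_i,U_i'$ are independent under $\Lambda_s$. Thus $|\Delta_j|>\eta$ w.h.p., and $\Phi_j\to0$ in probability.

(iv) The possible sets containing $i$ have intersection $\{i\}$. Resample outside each of them in turn. Each consecutive pair has the corresponding law $\Lambda_s$, and the endpoints have law $\Lambda_{\{i\}}$. The triangle inequality gives convergence under $\Lambda_{\{i\}}$. Fubini's theorem lets us fix the resampled coordinates. □

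### B.2 Every Encoder Follows an Allocation Field

For a field $\alpha$, write $X_j=\mathbf 1[\alpha_j(Z)=\alpha_j(Z')\subseteq S]$.

**Lemma 2 (Structure).** Let $h\in\mathcal H_L$ have bounded $\mathrm{Ent}$, and let $\kappa\ge1$. Suppose that for all $J,B\subseteq[n]$ with $|J|>\kappa|B|$, one of the following holds:

- $\sigma^{|J|-|B|}L^{|B|}\to0$;
- $h\in\mathcal B_L$ and $\sigma^{|J|-|B|}L^{n-|B|}\to0$.

Then there are fields of load at most $\kappa$ with $\mathbb E(\Phi_j-X_j)_+\to0$ for every $j$.

*Proof.* Fix $\epsilon\in(0,\frac12)$. We construct fields for which the limit superior is $O(\sqrt\epsilon+\varphi(\epsilon^{-1/2}))$. Letting $\epsilon\to0$ slowly then proves the lemma.

**1. Quantization.** Put $\delta=\sigma/\epsilon$, which is eventually at most one. Let $Y_j=\lfloor(h_j+\xi)/\delta\rfloor$. For $\xi$ uniform on $[0,\delta]$ and $x=|\Delta_j|/\sigma$, the average of $\Phi_j\mathbf 1[Y_j(Z)\ne Y_j(Z')]$ over $\xi$ is at most

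$$\varphi(x)\min(1,\epsilon x)\le\sqrt\epsilon+\varphi(\epsilon^{-1/2}).$$

We can therefore fix $\xi$ so that

$$\sum_j\mathbb E\big[\Phi_j\mathbf 1[Y_j(Z)\ne Y_j(Z')]\big]\le n\big(\sqrt\epsilon+\varphi(\epsilon^{-1/2})\big).\tag{4}$$

**2. A smallest relevant set.** Define $p^s_j(y\mid z)=P(Y_j(U)=y\mid U_s=z_s)$ by integration over the fiber, and put $r^s_j(z)=p_j^s(Y_j(z)\mid z)$. Then $r_j^s>0$ almost everywhere and $r_j^{[n]}=1$. Under the uniform law,

$$\mathbb E\frac{r_j^s}{r_j^{s'}}\le1\quad(s\subseteq s'),\qquad\mathbb E\frac{r_j^sr_j^{s'}}{r_j^{s\cap s'}}\le1\quad(\text{all }s,s').\tag{5}$$

For the first inequality, the conditional expectation given $U_{s'}$ is at most $\sum_yp_j^s(y\mid U)=1$. For the second, bound the ratio by $\sum_yp_j^sp_j^{s'}/p_j^{s\cap s'}$, summed over $y$ with positive denominator. Given $U_{s\cap s'}$, the two numerator factors are independent, and each has mean $p_j^{s\cap s'}$. The sum therefore has expectation one.

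The $\lceil1/\epsilon\rceil$ intervals $[\epsilon^{3^{l+1}},\epsilon^{3^l})$, $0\le l<\lceil1/\epsilon\rceil$, are disjoint. So one of them, $[\tau^3,\tau)$, contains one of the $n2^n$ values $r_j^s(U)$ with probability at most $n2^n\epsilon$. Here $\tau\le\epsilon$, and $\tau$ is bounded below in terms of $\epsilon$ alone. Set

$$\mathcal F_j(z)=\{s:r_j^s(z)\ge\tau\},\qquad\alpha_j(z)=\bigcap_{s\in\mathcal F_j(z)}s.$$

Suppose no value lies in $[\tau^3,\tau)$, but $\mathcal F_j(z)$ is not closed under supersets or under intersections. Then a ratio in (5) exceeds $1/\epsilon$. By Markov's inequality, outside a set $E$ of volume at most $3n4^n\epsilon$,

$$\mathcal F_j(z)=\{s:s\supseteq\alpha_j(z)\}\quad\text{for all }j.\tag{6}$$

**3. Agreement forces a common set.** Under $\Lambda_s$, the conditional probability of $Y_j(U')=Y_j(U)$ given $U$ is $r_j^s(U)$. So agreement together with $s\notin\mathcal F_j(U)$ has probability at most $\epsilon$.

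Suppose instead that the values agree, $s\in\mathcal F_j(U)$, and $U,U'\notin E$. Then $r_j^{s'}(U)=r_j^{s'}(U')$ for every $s'\subseteq s$. By (6), $\alpha_j(U)=\alpha_j(U')\subseteq s$. Together with (4), this gives the required bound on $\mathbb E(\Phi_j-X_j)_+$.

**4. The load.** Suppose $z\notin E$ and $\alpha(z)$ has an empty member or load above $\kappa$. Then for some $J,B$ with $|J|>\kappa|B|$, the point $z$ lies in

$$G=\{z:r_j^B(z)\ge\tau\text{ for all }j\in J\}.$$

We show that $\mathrm{vol}(G)\to0$.

Under the first hypothesis, cover $[0,1]^B$ by at most $(2L/\delta)^{|B|}$ cubes of side at most $\delta/L$. Moving $z_B$ to the center of its cube changes $Y_j$ by at most one. So if $y$ has conditional probability at least $\tau$ somewhere in the cube, then $\{y-1,y,y+1\}$ does at the center. At most $3/\tau$ values of $y$ qualify. Hence $h(G)$ lies in a set of volume at most

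$$(2L/\delta)^{|B|}(3\delta/\tau)^{|J|}\to0,$$

and Lem. 1(ii) applies.

Under the second hypothesis, fix $z_B$. On that fiber of $G$, the vector $Y$ takes at most $\tau^{-|J|}(3/\delta)^{n-|J|}$ values. Each level set has diameter at most $L\delta$, and so has fiber volume at most $(L\delta)^{n-|B|}$. Thus

$$\mathrm{vol}(G)\le(3/\tau)^nL^{n-|B|}\delta^{|J|-|B|}\to0.$$

Finally, replace $\alpha$ by $(\{1\},\dots,\{n\})$ on $E$ and on all the sets $G$. This changes each $X_j$ with probability $O(\epsilon)+o(1)$. □

**Lemma 3 (Rigidity).** Let the masks be separating, and let $h,\alpha$ be as in Lem. 2. Suppose every $\alpha_j(Z)$ is a singleton w.h.p., and

$$R(h)\ge\sum_jP(\alpha_j(Z)\subseteq S)-o(1).$$

Then there are deterministic maps $\iota:[n]\to[n]$ such that $\alpha_j(Z)=\{\iota(j)\}$ w.h.p.,

$$\mathbb E|\Phi_j-\mathbf 1[\iota(j)\in S]|\to0,\qquad h_j(Z)=\psi_j(Z_{\iota(j)})+o_P(\sigma).$$

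*Proof.* Let $\bar X_j=\mathbf 1[\alpha_j(Z)\subseteq S]\ge X_j$. The hypothesis and Lem. 2 give $\mathbb E(\bar X_j-X_j)\to0$ and $\mathbb E|\bar X_j-\Phi_j|\to0$.

Let $F_{ij}=\mathbf 1[\alpha_j=\{i\}]$. For possible $s\ni i$, the event $\{F_{ij}(U)=1,\ F_{ij}(U')=0\}$ therefore has $\Lambda_s$-probability $o(1)$. By symmetry of $\Lambda_s$, so does the reverse event. Lem. 1(iv) yields $\{0,1\}$-valued functions $e_{ij}$ with $F_{ij}(U)=e_{ij}(U_i)$ w.h.p.

The bounded sum $\sum_ie_{ij}(U_i)$ equals one w.h.p., so its variance tends to zero. Its terms are independent, so each has vanishing variance. Exactly one term equals one w.h.p., and we call its index $\iota(j)$. This proves the first two claims.

The second claim gives $\Delta_j/\sigma\to0$ in probability on $\{\iota(j)\in S\}$. Apply Lem. 1(iv) to $h_j/\sigma$, along subsequences on which $\iota$ is constant. □

### B.3 Realizing Allocations

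**Lemma 4 (Realizing a Field).** If $\kappa>1$ and $L\sigma^{\kappa-1}\to\infty$, there are $h\in\mathcal H_L$ with $\mathrm{Ent}(h)\to0$ and $\liminf R(h)\ge V(\kappa)$.

*Proof.* Changing a field on a set of probability $\epsilon$ changes $W$ by at most $2n\epsilon$. By approximation and a diagonal argument, it suffices to attain $W(\alpha)$ for a fixed field that is constant on each cell of a fixed cubical grid.

**1. Construction.** Choose $\delta\ll\sigma$ and $\Omega\ll L$ with $\Omega\delta^{\kappa-1}\to\infty$. Let $\Gamma=\lfloor L/(4\delta)\rfloor$, and divide $Q$ into *tiles* of side $1/(2\Gamma)$. The *core* of a cell is the union of its tiles at distance at least $1/\Omega$ from its boundary. The remainder has probability $O(1/\Omega)$.

Draw independent variables $\beta_{j,A}$ uniform on $[0,1]$ and $c_{j,A,i}$ uniform on $[0,\Omega]$. On the cores, set

$$F_j(z)=\mathrm{tent}\Big(\beta_{j,A}+\sum_{i\in A}c_{j,A,i}z_i\Big),\qquad A=\alpha_j(z).$$

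Distinct cores are at least $2/\Omega$ apart, so $F_j$ is $2n\Omega$-Lipschitz. Extend it by (F3), and put

$$G_j(z)=F_j(z)+\delta\,\mathrm{tent}(\Gamma z_j),\qquad h=G/(1+\delta).$$

The Lipschitz constant is at most $2n\Omega+2\Gamma\delta$, which is eventually at most $L$. If $Z,Z'$ lie in cores and $X_j=1$, then $|\Delta_j|\le\delta\ll\sigma$. Thus $\liminf R(h)\ge W(\alpha)$ for every draw.

**2. The density on a tile.** Let $\eta=n\Omega/(\Gamma\delta)\to0$. On a tile, $F$ varies by at most $\eta\delta$, and $G$ expands distances by a factor of at least $2\Gamma\delta(1-\eta)$. The conditional density of $Z$ is $(1+o(1))(2\Gamma)^n$, uniformly over tiles. So the conditional density of $G(Z)$ is at most $(1+o(1))\delta^{-n}$. Its support lies in $F(z)+[-\eta\delta,(1+\eta)\delta]^n$ for every $z$ in the tile.

Let $\xi$ be independent and uniform on $[-\eta\delta,(1+\eta)\delta]^n$. Conditional on any union of tiles, the densities $\rho$ of $G(Z)$ and $\bar\rho$ of $F(Z)+\xi$ therefore satisfy

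$$\rho\le(1+o(1))\bar\rho\le(1+o(1))\delta^{-n}.\tag{7}$$

**3. Collisions on a core.** Condition on a core with allocation $\mathbf A$. Let $\tilde Z$ be an independent copy of the conditioned $Z$, and let $u=Z-\tilde Z$. Let $g\le1/\delta$ be the density of the difference of two independent copies of $\xi_1$. Then

$$\int\bar\rho^2=\mathbb E\prod_jg\big(F_j(Z)-F_j(\tilde Z)\big).$$

Averaging over $\beta_{j,A_j}$ turns factor $j$ into $\tilde g(\sum_{i\in A_j}c_{j,A_j,i}u_i)$, where

$$\tilde g(x)=\int_0^1g\big(\mathrm{tent}(\beta+x)-\mathrm{tent}(\beta)\big)\,d\beta.$$

This function is 1-periodic, lies in $[0,1/\delta]$, and has mean at most one. Its average over any interval of length $\Omega|u_i|$ is therefore at most $1+m_i$, where $m_i=\min\{1/\delta,\ 1/(\Omega|u_i|)\}$.

The coefficients for different $j$ are independent. With the weights from (F1), the average of the product is at most

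$$\prod_j\min_{i\in A_j}(1+m_i)\le\prod_{j,i}(1+m_i)^{w_{ji}}\le\prod_i(1+m_i)^\kappa.$$

The vector $u$ has a uniformly bounded density on $[-1,1]^n$, and

$$\int_{-1}^1m_i^\kappa\,du_i\le\frac{2\kappa}{\kappa-1}\cdot\frac1{\Omega\delta^{\kappa-1}}\to0.$$

Hence the average of $\int\bar\rho^2$ over the coefficients is at most $1+o(1)$.

**4. Entropy.** Conditioning lowers entropy, so $-H(G(Z))$ is at most the weighted sum of $\int\rho\log\rho$ over the cores and the remainder. By (7), the remainder contributes at most $O(\Omega^{-1}\log(1/\delta))=o(1)$. On a core,

$$\int\rho\log\rho\le\log\int\rho^2\le o(1)+\log\int\bar\rho^2.$$

By Step 3 and Jensen's inequality, the resulting bound has average at most $o(1)$. Some draw therefore gives $\mathrm{Ent}(h)\le-H(G(Z))+n\log(1+\delta)\le o(1)$. □

The invertible construction uses a *schedule* with stages $\ell=1,\dots,T$. Stage $\ell$ consists of a permutation $\pi_\ell$ and integers $b_{\ell,j}\ge1$. At that stage, output $j$ reads one base-$b_{\ell,j}$ digit of variable $\pi_\ell(j)$, and base one means that it is idle. Put

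$$O_{\ell,j}=\prod_{v\le\ell}b_{v,j},\qquad I_{\ell,i}=\prod_{v\le\ell}b_{v,\pi_v^{-1}(i)}\qquad(0\le\ell\le T).$$

**Lemma 5 (Routing Digits).** For each schedule and $\epsilon>0$, there are a volume-preserving diffeomorphism $h$ of $Q$ and a set $G$ of volume at least $1-\epsilon$ such that

$$\mathrm{Lip}(h)\le c\max_{\ell,i,j}\frac{I_{\ell,i}}{O_{\ell,j}},\qquad\mathrm{Lip}(h^{-1})\le c\max_{\ell,i,j}\frac{O_{\ell,j}}{I_{\ell,i}},$$

where $c$ depends only on $n,T,\epsilon$. If $z,z'\in G$ agree on all variables that output $j$ reads while not idle, then $|h_j(z)-h_j(z')|\le1/O_{T,j}$.

*Proof.* **1. Smooth permutations.** Let $Q^\circ=[\gamma,1-\gamma]^n$, with $\gamma>0$ chosen so that $(1-2\gamma)^{nT}\ge1-\epsilon$. Given a permutation $\pi$, choose signs that make $x\mapsto(\pm x_{\pi(j)})_j$ a rotation. Take a smooth path $P(r)$ in $SO(n)$ that equals this rotation for $r\le r_0$ and the identity for $r\ge r_0+1$.

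The diffeomorphism $x\mapsto P(\|x\|_2)x$ preserves Gaussian measure. Conjugate it by the coordinatewise Gaussian distribution function. For large $r_0$, this gives a volume-preserving diffeomorphism $\phi_\pi$ of $Q$. It is the identity near the boundary. On $Q^\circ$ it equals $x\mapsto(x_{\pi(j)})_j$, up to fixed reflections $x_j\mapsto1-x_j$.

**2. Recursion.** Let $\pi_0=\mathrm{id}$, $\phi_\ell=\phi_{\pi_{\ell-1}^{-1}\pi_\ell}$, and $\Psi_{T+1}=\phi_{T+1}=\mathrm{id}$. For $\ell=T,\dots,1$, cut $Q^\circ$ into equal boxes, with $b_{\ell,j}$ pieces along axis $j$.

On each box, let $\Theta_\ell=\beta\circ\Psi_{\ell+1}\circ\beta^{-1}$, where $\beta$ is the increasing diagonal affine map from $Q$ onto the box. Outside $Q^\circ$, let $\Theta_\ell$ be the identity. Set $\Psi_\ell=\Theta_\ell\circ\phi_\ell$ and $h=\Psi_1$. Each $\Psi_\ell$ is the identity near the boundary, so the pieces join to form volume-preserving diffeomorphisms.

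**3. Tracking a point.** We ignore the null set arising from box boundaries. Put $x^0=z$. While $x^{\ell-1}\in Q^\circ$, put $x^\ell=\beta_\ell^{-1}\phi_\ell(x^{\ell-1})$, where $\beta_\ell$ corresponds to the box containing $\phi_\ell(x^{\ell-1})$.

By induction, $x_j^\ell$ and the box index along axis $j$ depend only on $z_{\pi_\ell(j)}$. The local slope of $x_j^\ell$ is $\pm(1-2\gamma)^{-\ell}I_{\ell,\pi_\ell(j)}$. If $x^\ell$ is the last point defined, then locally

$$h(z)=\beta_1\circ\dots\circ\beta_\ell\circ\phi_{\ell+1}(x^\ell).$$

The diagonal map $\beta_1\circ\dots\circ\beta_\ell$ has slopes $(1-2\gamma)^\ell/O_{\ell,j}$. The chain rule bounds $Dh$ and $(Dh)^{-1}$ as claimed almost everywhere, and hence everywhere by continuity. Convexity of $Q$ gives the Lipschitz bounds.

Let $G$ be the set where $x^T$ is defined. For uniform $z$, each $x^\ell$ is uniform given that it is defined, so $\mathrm{vol}(G)=(1-2\gamma)^{nT}$. On $G$, the box indices along axis $j$ place $h_j(z)$ in an interval of length at most $1/O_{T,j}$. At idle stages that index is constant, which proves the last claim. □

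We say that a sequence $h$ *realizes* $\mathbf A$ if $\mathrm{Ent}(h)=0$ and $\mathbb E[(1-\Phi_j)\mathbf 1[A_j\subseteq S]]\to0$ for all $j$. In that case $\liminf R(h)\ge\sum_jq(A_j)$.

**Lemma 6 (Invertible Realization).**

(a) If $\mathrm{load}(\mathbf A)\le\kappa$ and $L\sigma^{\kappa-1}\to\infty$, then $\mathbf A$ is realized in $\mathcal D_L$.

(b) Let $r=\lfloor n/2\rfloor$ and $\sigma L^r\to\infty$. The allocation with $A_j=[r]$ for $j\le r+1$, and $A_j=[n]$ otherwise, is realized in $\mathcal B_L$.

*Proof.* A volume-preserving diffeomorphism has $\mathrm{Ent}(h)=0$, since we may replace $t$ by $t\circ h^{-1}$. It suffices to find schedules with fixed $T$ in which output $j$ reads only from $A_j$, we have $1/O_{T,j}\ll\sigma$, and the relevant ratios in Lem. 5 are $o(L)$. We then let $\epsilon\to0$ slowly.

(a) Choose $\delta\ll\sigma$ with $\delta^{1-\kappa}\ll L$. By (F1) and (F2), $w=\sum_{\ell=1}^T\theta_\ell\Pi_\ell$ for partial permutation matrices $\Pi_\ell$, with $\theta_\ell>0$ and $\sum_\ell\theta_\ell=\kappa$. At stage $\ell$, give the pairs in $\Pi_\ell$ base $\lceil\delta^{-\theta_\ell}\rceil$, and complete the permutation with idle pairs. Then $O_{T,j}\ge1/\delta$.

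Let $u=\theta_1+\dots+\theta_\ell$. After stage $\ell$, each variable has supplied weight at most $u$. Each output has total weight one, of which at most $\kappa-u$ is still to come. Hence

$$I_{\ell,i}\le2^T\delta^{-u},\qquad O_{\ell,j}\ge\delta^{-(1-\kappa+u)},\qquad I_{\ell,i}/O_{\ell,j}\le2^T\delta^{1-\kappa}\ll L.$$

(b) Choose an integer $b\ll L$ with $b^{-r}\ll\sigma$. Use $r+1$ stages, with base $b$ on the following pairs and all other pairs idle.

- At each stage $\ell\le r+1$, match the variables $[r]$ to the outputs $[r+1]\setminus\{\ell\}$.
- At each stage $\ell\le r$, match the variables $\{r+1,\dots,2r\}\setminus\{r+\ell\}$ to the outputs $\{r+2,\dots,2r\}$.
- If $n$ is odd, match variable $n$ to output $n$ at each stage $\ell\le r$.

After stage $\ell\le r$, all $I_{\ell,i}$ and $O_{\ell,j}$ lie in $\{b^{\ell-1},b^\ell\}$. At the end, $O_{T,j}=b^r$ and $I_{T,i}\in\{b^{r-1},b^r,b^{r+1}\}$. All ratios in both directions are at most $b$. □

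### B.4 Proofs of the Main Results

**Proof of Theorem 1.** (a) and (b). By Lem. 1(i), a near-minimizer has bounded $\mathrm{Ent}$ and $R\ge\mathbb E|S|-o(1)$. If $|J|>|B|$, then $|B|\le n-1$ and $\min(|B|,n-|B|)\le\lfloor n/2\rfloor$. So Lem. 2 applies with $\kappa=1$ in both cases.

By (F1), choose permutations $\pi_z$ with $\pi_z(j)\in\alpha_j(z)$, depending only on $\alpha(z)$. Then

$$R(h)-o(1)\le\sum_jP(\alpha_j(Z)\subseteq S)\le\sum_jP(\pi_Z(j)\in S)=\mathbb E|S|.$$

All these quantities thus agree up to $o(1)$, so $P(\pi_Z(j)\in S,\ \alpha_j(Z)\not\subseteq S)\to0$. For $i\ne i'$, condition on a possible set containing $i$ but not $i'$. This shows that $\{z:\pi_z(j)=i,\ i'\in\alpha_j(z)\}$ has vanishing volume. Hence the sets $\alpha_j(Z)$ are distinct singletons w.h.p. Lem. 3 gives disentanglement and mask recovery.

For the decoder in (b), reorder the outputs so that $\pi=\mathrm{id}$. The set

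$$G=\{z:|h_j(z)-\psi_j(z_j)|\le\sigma\text{ for all }j\}$$

has volume $1-o(1)$. So does the set $G_j\subseteq[0,1]$ of values of $z_j$ whose section of $G$ has volume above $1/2$.

Suppose $x,x'\in G_j$ and $|\psi_j(x)-\psi_j(x')|\le3\sigma$. Their sections intersect. This gives two points of $G$ that differ only in coordinate $j$ and whose images are within $5\sigma$. Hence $|x-x'|\le5L\sigma$.

Divide $[0,1]$ into intervals of length at most $\sigma$. On each interval, let $\chi_j$ equal some $x'\in G_j$ with $\psi_j(x')$ within $\sigma$ of the interval, if one exists. Then $|\chi_j(h_j(z))-z_j|\le5L\sigma\to0$ whenever $z\in G$ and $z_j\in G_j$.

(c) For $r=n-1$, apply Lem. 6(a) to the allocation with every $A_j=[n-1]$, whose load is $1+1/r$. For $r=\lfloor n/2\rfloor$, apply Lem. 6(b). By Lem. 1(i), every near-minimizer has

$$\liminf R\ge\tfrac23(r+1)=\mathbb E|S|+\tfrac13.$$

Mask recovery would give $R\to\mathbb E|S|$, and Lem. 1(iii) excludes disentanglement. □

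**Proof of Theorem 2.** In phase $\kappa$, suppose $|J|>\kappa|B|>0$. Then $|J|\ge\kappa^+|B|$, so

$$\sigma^{|J|-|B|}L^{|B|}\le(L\sigma^{\kappa^+-1})^{|B|}\to0.$$

The case $B=\emptyset$ needs only $\sigma\to0$. Lem. 2 gives $\limsup R\le V(\kappa)$ for near-minimizers, and hence the lower bound on the loss. The matching upper bound comes from Lem. 4, or from the identity when $\kappa=1$. The claim about disentanglement follows from Lem. 4 and Lem. 1(i) and (iii).

For invisible masks,

$$W(\alpha)\le\sum_jP(\alpha_j(Z)\subseteq S)=\mathbb E\sum_jq(\alpha_j(Z)),\tag{8}$$

with equality for constant fields. This proves (3). Lem. 6(a), or the identity when $\kappa=1$, attains the maximum in $\mathcal D_L$. □

**Proof of Theorem 3.** Separation gives

$$q(A)<q_i\quad\text{whenever }\{i\}\subsetneq A.\tag{9}$$

(b) By (F1) and (9), no rival has load one. Every rival therefore has load at least $n/(n-1)$, so $k\le n-1$.

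Suppose $A\ne\emptyset$, $i\notin A$ and $q(A)\ge q_i$. Replacing $\{i\}$ by $A$ in $(\{1\},\dots,\{n\})$ gives a rival of load $1+1/|A|$. Some singleton $A$ always qualifies, so rivals exist and $k\ge1$. If all $q_i$ are equal, (9) forces a rival to consist of singletons. One of them must repeat, so its load is at least two and $k=1$.

(a) If $\sigma L^k\to0$, apply Lem. 2 with $\kappa$ equal to the predecessor of $1+1/k$ in $\mathbb K$. No value of the resulting field is a rival. There are finitely many allocations, so (8) and $R\ge\mathbb E|S|-o(1)$ force $\alpha(Z)$ to consist of distinct singletons w.h.p. They also give the remaining hypothesis of Lem. 3, which yields the conclusion.

If $\sigma L^k\to\infty$, Lem. 6(a) gives a sequence $\tilde h$ realizing a rival $\mathbf A$. Suppose every near-minimizer disentangles. By Lem. 1(iii), the infimum is at least $-\lambda\mathbb E|S|-o(1)$. So $\tilde h$ is itself a near-minimizer, and it disentangles.

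Pass to a subsequence on which its permutation $\pi$ is constant. Realization and Lem. 1(iii) give $P(A_j\subseteq S,\ \pi(j)\notin S)=0$. Since $\sum_jq(A_j)\ge\sum_iq_i$, the events $\{A_j\subseteq S\}$ and $\{\pi(j)\in S\}$ coincide almost surely. Separation then gives $A_j=\{\pi(j)\}$ for all $j$, contradicting the definition of a rival.

(c) By (F1), an allocation of load at most $\kappa$ has representatives $\iota(j)\in A_j$ that use each variable at most $\kappa$ times. Hence

$$\sum_jq(A_j)\le\sum_jq_{\iota(j)}\le\sum_jq_{\lceil j/\kappa\rceil}.$$

By (9) and the strict ordering, equality holds exactly for rearrangements of $(\{\lceil j/\kappa\rceil\})_j$. A near-minimizer has $R\ge V(\kappa)-o(1)$ by Thm. 2. By Lem. 2 and (8), its field takes these optimal values w.h.p., and Lem. 3 applies. □

**Proof of Proposition 1.** Let $\gamma_i=(1+\sqrt2)2^{-i/2}/(L-1)$. Let $\theta_i$ rise linearly from zero to one on the interval of length $\gamma_i$ centered at $1/2$, and be constant on either side. Define

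$$h_i(z)=\mathrm{tent}(z_i)\quad(i<n),\qquad h_n(z)=\sum_{i<n}2^{-i}\theta_i(z_i)+2^{1-n}z_n.$$

Since $\sum_{i\ge1}2^{-i/2}=1+\sqrt2$, we have $\sum_i2^{-i}/\gamma_i\le L-1$, so $h\in\mathcal H_L$. The Jacobian is triangular with $|\det Dh|=1$ almost everywhere. The density of $h(Z)$ therefore equals the number of preimages.

The first $n-1$ outputs determine each $z_i$, $i<n$, up to reflection about $1/2$. They also determine which of these coordinates lie on their ramps. Fix the reflections of the ramp coordinates. The remaining choices add distinct multiples of $2^{1-n}$ to $h_n$, so almost everywhere at most one of them gives a preimage. With $m$ coordinates on ramps, the density is thus at most $2^m$. Hence

$$2\,\mathrm{Ent}(h)\le2\log2\sum_i\gamma_i\le\frac9{L-1}.$$

For $i<n$, the pair $(h_i(Z),h_i(Z'))$ has the same law as $(Z_i,Z_i')$, so these coordinates contribute equally to both losses. Coordinate $n$ contributes at most $\sigma^2$ to the first term of (2). Its gate is at least $\varphi(2^{1-n}/\sigma)$ when $[n-1]\subseteq S$. For the identity, the mean of that gate is at most $q_n+\sqrt{2\pi}\,\sigma$. Combining these bounds proves the claim. □
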